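# Runge-Kutta Optimizers on Smooth Convex Functions: The Exact Limit of RK4 and a Lower Bound for Chebyshev Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the behaviour of an explicit Runge-Kutta optimizer on quadratics predicts its worst case on β-smooth convex functions. For classical RK4 the prediction is exact: the method never increases such a function at any step size in its linear stability interval, $\eta\beta\le 2.785\ldots$, and it converges in the interior of that interval when a minimizer exists. For sufficiently large condition numbers, the worst-case linear rates of RK4 and of Ralston's method equal their rates on quadratics at every stable step size.

For the first-order Runge-Kutta-Chebyshev method with $s$ stages and fixed positive damping, the prediction fails. The largest step that converges in every dimension is $\Theta(s/\beta)$, against $\Theta(s^2/\beta)$ on quadratics. No fixed choice of stages, damping and step size accelerates this method on all smooth strongly convex functions, which answers a question of Eftekhari, Vandereycken, Vilmart and Zygalakis.

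## 1 Introduction

The gradient flow $\dot x=-\nabla f(x)$ carries every starting point to the minimizer of a smooth strongly convex function. Any integrator for it is therefore a candidate optimizer, with Euler's method giving gradient descent. Scieur et al. [2] developed this view for multi-step methods. Singhal [1] proposed Runge-Kutta methods, motivated them by a calculation for RK4 on a quadratic, and stated rates for the two-stage methods of Ralston and Heun.

Quadratics give lower bounds on how far such results can be improved. The question is whether these bounds can be reached on general convex functions.

Humphries and Stuart [3] showed that Runge-Kutta methods decrease $f$ when the step is small enough. Dahlquist and Jeltsch [4] gave an explicit criterion for contractivity, which Sanz-Serna and Zygalakis [5] applied to convex gradient flows. Eftekhari et al. [6] proved that Chebyshev methods accelerate on quadratics. Their experiments suggested that this extends to all smooth strongly convex functions, and they left the question open.

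The table compares the limits on $\eta\beta$, where $\eta$ is the step size and $\beta$ the smoothness constant.

| Method | Quadratics | Criterion of [4] | Smooth convex functions |
|---|---|---|---|
| Heun | $2$ | $2$ | $2$ |
| Ralston | $2$ | $\sqrt{21}-3$ | $2$ (Theorem 2) |
| Classical RK4 | $2.785\ldots$ | $2$ | $2.785\ldots$ (Theorem 4) |
| First-order Chebyshev, fixed damping | $\Theta(s^2)$ | | $\Theta(s)$ (Theorems 5, 6) |

The last two rows are our main results. We also find the exact linear rates of Ralston's method and RK4 for condition numbers above an absolute constant, which we do not compute. An example shows that some such restriction is needed for Ralston's method.

Our upper bounds combine convexity inequalities, as in performance estimation [7, 8], and use a Lyapunov function of the type studied in [9]. The closest work to the Chebyshev lower bound concerns cycles of the heavy-ball method with constant parameters [10, 11, 12]. From Goujaud, Taylor and Dieuleveut [11] we take the idea of prescribing a trajectory and solving for the gradients. A Chebyshev step starts from rest and changes its coefficients at every stage, so it needs a different trajectory from their cycles.

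## 2 Gradient Flow

For $0\le\alpha<\beta$, let $\mathcal F_{\alpha,\beta}$ be the class of α-strongly convex, β-smooth functions that have a minimizer $x^*$, in any finite dimension. Write $f^*=f(x^*)$ and $\kappa=\beta/\alpha$. The gradient flow satisfies
$$f(x(t))-f^*\le e^{-2\alpha t}\big(f(x(0))-f^*\big),$$
with equality for $f=\alpha x^2/2$. For the flow itself, then, a quadratic is the worst case.

Every convex β-smooth function satisfies [13, Theorem 2.1.5]
$$f(v)\ge f(u)+\langle\nabla f(u),v-u\rangle+\frac1{2\beta}\|\nabla f(v)-\nabla f(u)\|^2.\tag{1}$$
We use (1) in the coordinates of the standard Moreau decomposition.

**Proposition 1.** *Let $f\in\mathcal F_{\alpha,\beta}$ with $x^*=0$ and $f^*=0$. Define*
$$\varphi=\frac{f-\frac\alpha2\|\cdot\|^2}{\beta-\alpha},\qquad q(y)=\nabla\varphi(y),\qquad p(y)=y-q(y),\qquad F=\varphi-\tfrac12\|q\|^2 .$$
*Then $\nabla f=\alpha p+\beta q$, and for all $u,v$,*
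$$F(u)-F(v)\le\langle q(u),p(u)-p(v)\rangle,$$
$$\langle q(u)-q(v),p(u)-p(v)\rangle\ge0,\qquad 0\le F(u)\le\langle p(u),q(u)\rangle .$$

*Proof.* The function $\varphi$ is convex and 1-smooth, and the first inequality is (1) for $\varphi$. Adding the same inequality with $u,v$ exchanged gives the second. Taking either point to be $0$ gives the third. □

## 3 Integration Schemes

One step of an explicit $s$-stage Runge-Kutta method is
$$y_i=x-\eta\sum_{j<i}a_{ij}g_j,\qquad g_i=\nabla f(y_i),\qquad x_+=x-\eta\sum_{i=1}^s b_ig_i,\tag{2}$$
where $\sum b_i=1$. We regard $x_+$ as stage $s+1$, with $a_{s+1,j}=b_j$, and use the subscripts $+$ and $s+1$ interchangeably. Repeating the step gives iterates $x_0,x_1,\dots$.

Let $z_{\rm cvx}$ be the supremum of all $z$ such that $\eta\beta\le z$ implies $\nabla f(x_k)\to0$ for every $f\in\mathcal F_{0,\beta}$ and every $x_0$. The letters $c,C$ denote positive constants that may change from line to line. In this section they depend only on the method.

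### Quadratic

For $f=\lambda x^2/2$ there are polynomials with $y_i=P_i(\eta\lambda)x$ and $x_+=R(\eta\lambda)x$, where $R(0)=1$ and $R'(0)=-1$. Let $z_{\rm lin}$ be the smallest positive solution of $|R|=1$. Clearly $z_{\rm cvx}\le z_{\rm lin}$. Put
$$r=\max\{|R(\eta\alpha)|,|R(\eta\beta)|\}.$$
Some quadratic in $\mathcal F_{\alpha,\beta}$ has $f(x_k)-f^*=r^{2k}(f(x_0)-f^*)$, so no guarantee can have a base smaller than $r^2$.

Both Ralston's and Heun's methods have $R(t)=1-t+t^2/2$ and $z_{\rm lin}=2$. Their smallest value of $r$ is $R\big(\frac2{\kappa+1}\big)$, attained at $\eta=2/(\alpha+\beta)$. Three statements of [1] therefore need correction:

- The rate $e^{-4k/(\kappa+1)}$ in its Theorem 1 is slightly too fast, because $R(t)>e^{-t}$ for $t>0$.
- The step $2/\beta$ in its Theorem 2 stalls on $\beta x^2/2$.
- The step $4/(\alpha+\beta)$ in its Theorem 3 diverges on $\beta x^2/2$.

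### Beyond Quadratics

We now give a condition under which the quadratic bound is sharp. Suppose $R(z)=1$ at $z=z_{\rm lin}$, and take $\eta=z$. Let $p_i,q_i,F_i$ be the quantities of Proposition 1 at $y_i$, and abbreviate $p=p_1$ and $q=q_1$. Define $e_i,u_i$ by
$$p_i=P_i(z\alpha)p+e_i,\qquad q_i=P_i(z\beta)q+u_i .\tag{3}$$
Then $e_1=u_1=0$, and (2) is equivalent to
$$e_i+u_i=-z\sum_{j<i}a_{ij}(\alpha e_j+\beta u_j).$$
Thus $u_i$ is $-e_i$ plus a combination of $e_2,\dots,e_{i-1}$, with coefficients polynomial in $\alpha,\beta$.

We treat $p,q,e_2,\dots,e_{s+1}$ as free vectors, and call a linear combination of their inner products a *form*. Given indices $j(i)<i$ for $2\le i\le s$, consider the forms
$$J=\langle q_+,p_+-p_2\rangle+\langle q_2,p_2-p_1\rangle,\qquad M_i=\langle q_i-q_{j(i)},\,p_i-p_{j(i)}\rangle .$$
On any actual step, Proposition 1 gives $F_+-F_1\le J$ and $M_i\ge0$.

A *certificate* consists of indices $j(i)$ with $P_i(z)\ne P_{j(i)}(z)$ and numbers $m_i>0$ such that, at $(\alpha,\beta)=(0,1)$,
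$$J+\tfrac12\big(\|q_+\|^2-\|q\|^2\big)+\sum_{i=2}^s m_iM_i=-Q(e_2,\dots,e_{s+1})\tag{4}$$
for a positive definite form $Q$.

To verify (4), put $\delta=x_+-x$. At $(\alpha,\beta)=(0,1)$ we have $p_i=p+e_i$ and $q_i=q+(y_i-x)-e_i$. Substitution gives
$$J+\tfrac12\big(\|q_+\|^2-\|q\|^2\big)=\langle q,\delta-za_{21}e_2\rangle+\tfrac12\|\delta-e_2\|^2-\|e_2\|^2-\tfrac12\|e_+-e_2\|^2.\tag{5}$$

The next proposition turns this single identity, at the end of the stability interval, into exact rates throughout the interval.

**Proposition 2.** *Suppose that every $b_i$ is positive, that $R$ is positive and strictly convex on $[0,\infty)$, and that the method has a certificate. There are constants $\kappa_0,C$ such that, for $\alpha>0$, $\kappa\ge\kappa_0$, $0<\eta\beta<z_{\rm lin}$ and $f\in\mathcal F_{\alpha,\beta}$,*
$$f(x_k)-f^*\le C\,r^{2k}\big(f(x_0)-f^*\big).\tag{6}$$

*Proof.* Take $x^*=0$ and $f^*=0$. Replacing $f$ by $\eta f/z$ makes the step equal to $z$. Next enlarge $[\alpha,\beta]$ to the interval $\{t\ge0:R(zt)\le r\}$. We then have
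$$R(z\alpha)=R(z\beta)=r,\qquad 0<\alpha<1/\kappa_0 .$$
Since $R'(z)>0$, both $\beta$ and $r$ are smooth functions of $\alpha$ near $0$, and both equal $1$ at $\alpha=0$.

Let $\mathcal V$ be the space of forms in which $\|p\|^2$ and $\|q\|^2$ do not occur. By (3), it contains $J$, the $M_i$, and
$$N_i=\langle p_i,q_i\rangle,\qquad D=\|q_+\|^2-r^2\|q\|^2,\qquad X=\|x_+\|^2-r^2\|x\|^2 .$$

We claim that at $\alpha=0$ the forms $N_1,\dots,N_{s+1},M_2,\dots,M_s,D$, together with the $\langle e_i,e_j\rangle$ for $2\le i\le j\le s+1$, are a basis of $\mathcal V$. Their number equals $\dim\mathcal V$, so it suffices to check independence.

Only the $N_i$ involve $p$. They do so through $\langle p,q_i\rangle$, and $q_1,\dots,q_{s+1}$ are independent by triangularity. The terms of $M_i$ and $D$ that involve $q$ are
$$\big(P_i(z)-P_{j(i)}(z)\big)\langle q,e_i-e_{j(i)}\rangle\qquad\text{and}\qquad 2\langle q,u_+\rangle .$$
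These are triangular in $e_2,\dots,e_{s+1}$ with nonzero diagonal, which proves the claim.

The same forms are therefore a basis for small $\alpha$, and the coordinates of $J$ and $X$ are smooth in $\alpha$. By (4), there is a constant $A>0$ such that the coordinates of $J+(1-r^2)N_1$ lie within $A\alpha$ of those of $-\frac12D-\sum m_iM_i-Q$.

At $\alpha=0$, the terms of $X$ that involve $p$ are $-2z\sum b_i\langle p,q_i\rangle$. So as $\alpha\to0$, the $N_i$-coordinate of $X$ tends to $-2zb_i$ for $i\le s$, and to $0$ for $i=s+1$.

Fix $L\ge A$ with $Lzb_i\ge3A$ for all $i\le s$, and put
$$G=J+(1-r^2)N_1+L\alpha X .$$
For all sufficiently small $\alpha$, the expansion of $G$ has:

- coordinates at most $-2A\alpha$ on $N_1,\dots,N_s$, and at most $2A\alpha$ on $N_+$;
- negative coordinates on the $M_i$;
- coordinate $-B$ on $D$, where $\frac14\le B\le1$;
- a negative definite part in $e_2,\dots,e_{s+1}$.

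On an actual step $N_i\ge0$ and $M_i\ge0$, so
$$G\le-BD+2A\alpha(N_+-r^2N_1).$$
Proposition 1 also gives $F_+-r^2F_1\le J+(1-r^2)N_1$. Together these say that $V(x_+)\le r^2V(x)$, where
$$V(x)=F(x)+B\|q(x)\|^2+L\alpha\|x\|^2-2A\alpha\langle p(x),q(x)\rangle .$$

Finally, $F\ge0$ and $0\le\langle p,q\rangle\le\|x\|^2/4$. Hence $V$ lies between two positive constant multiples of
$$f=(\beta-\alpha)\big(F+\tfrac12\|q\|^2\big)+\tfrac\alpha2\|x\|^2,$$
and (6) follows. □

Without strong convexity we use a standard argument.

**Proposition 3.** *Let $f\in\mathcal F_{0,\beta}$, $\eta\beta\le z_{\rm lin}$ and $b_i\ge0$. Suppose every step satisfies $f(x_+)\le f(x)-c_0\eta\|\nabla f(x)\|^2$, where $0<c_0\le1$. Then $\nabla f(x_k)\to0$ and*
$$f(x_k)-f^*\le\frac{C\|x_0-x^*\|^2}{c_0\,\eta k}.$$

*Proof.* Summing the hypothesis gives
$$c_0\eta\sum_k\|\nabla f(x_k)\|^2\le\tfrac\beta2\|x_0-x^*\|^2 .$$
By induction on the stages, $\|g_i\|\le C\|g_1\|$ and $\|y_i-x\|\le C\eta\|g_1\|$. Convexity gives
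$$\langle g_i,y_i-x^*\rangle\ge f(y_i)-f^*\ge f(x)-f^*-C\eta\|g_1\|^2 .$$
Expanding the square, we obtain
$$\|x_+-x^*\|^2\le\|x-x^*\|^2-2\eta\big(f(x)-f^*\big)+C\eta^2\|g_1\|^2 .$$
Sum over $k$ steps and use that $f(x_k)$ is nonincreasing. □

The order $1/(\eta k)$ is optimal for Ralston's method, Heun's method and RK4. On the Huber function of [7] all their stages stay in the linear piece, so they have the same error as gradient descent, $\beta\|x_0-x^*\|^2/(4\eta\beta k+2)$.

## 4 RK2 Ralston

Ralston's method is
$$y_2=x-\tfrac23\eta g_1,\qquad x_+=x-\tfrac\eta4(g_1+3g_2).$$

### 4.1 Strongly Convex

**Theorem 1.** *There are absolute constants $\kappa_0,C$ such that Ralston's method satisfies (6) on $\mathcal F_{\alpha,\beta}$ whenever $\alpha>0$, $\kappa\ge\kappa_0$ and $0<\eta\beta<2$. In contrast, if $1<\kappa\le5/4$ and $\eta=2/(\alpha+\beta)$, then (6) fails for every $C$, already in dimension one.*

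*Proof.* Here $z=2$. At $(\alpha,\beta)=(0,1)$ we have $q_2=-\frac13q-e_2$ and $\delta=\frac32e_2$. With $j(2)=1$,
$$M_2=-\tfrac43\langle q,e_2\rangle-\|e_2\|^2 .$$
Adding $\frac18M_2$ to (5) gives $-\|e_2\|^2-\frac12\|e_+-e_2\|^2$. This is a certificate, so Proposition 2 applies.

For the second statement, scale so that $\eta=1$, $\alpha=1-\rho$ and $\beta=1+\rho$, with $0<\rho\le1/9$. Then $r=(1+\rho^2)/2\le41/81$. Define
$$h(t)=\tfrac12+\tfrac\rho4(1-3t^2)-t .$$
We have $h(r)=\frac\rho4(1-3r^2-2\rho)>0$ and $h(1/\sqrt3)<0$, so $h$ has a root $\bar r\in(r,1/\sqrt3)$.

Let $T(x)$ be the distance from $x$ to $(-\infty,0]\cup\{\bar r^{\,j}:j\in\mathbb Z\}$. Set $f'(x)=x-\rho T(x)$ and $f(0)=0$. Then $f\in\mathcal F_{\alpha,\beta}$ and $f(\bar rx)=\bar r^2f(x)$.

From $x=1$ we get $y_2=1/3$ and $T(1/3)=1/3-\bar r^2$. Therefore
$$x_+=\tfrac12+\tfrac\rho4(1-3\bar r^2)=\bar r .$$
By self-similarity $f(x_k)=\bar r^{2k}f(x_0)$, and $\bar r>r$. □

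### 4.2 Convex

**Theorem 2.** *Let $f\in\mathcal F_{0,\beta}$ and $0<\eta\beta\le2$. Every explicit two-stage method of order two satisfies*
$$f(x_+)\le f(x)-\eta\Big(1-\frac{\eta\beta}2\Big)^2\|\nabla f(x)\|^2 .$$
*In particular, $z_{\rm cvx}=2$.*

*Proof.* Put $v=(g_1-g_2)/a_{21}$. Since $b_2a_{21}=\frac12$, we have $x_+=x-\eta d$ with $d=g_1-v/2$. Applying (1) in both directions gives $\|v\|^2\le\eta\beta\langle v,g_1\rangle$. Hence
$$\|d\|^2\le\langle g_1,d\rangle,\qquad\langle g_1,d\rangle\ge(1-\eta\beta/2)\|g_1\|^2 .$$
Insert these into $f(x_+)\le f(x)-\eta\langle g_1,d\rangle+\frac{\beta\eta^2}2\|d\|^2$. □

## 5 RK2 Heun

Heun's method needs no new argument. It can be written as $x_+=\frac12\big(x+E(E(x))\big)$, where $E(x)=x-\eta\nabla f(x)$ [14]. The map $E$ has Lipschitz constant at most $\max\{|1-\eta\alpha|,|1-\eta\beta|\}$, and $R(t)=\frac12\big(1+(1-t)^2\big)$. Therefore
$$\|x_+-x^*\|\le r\|x-x^*\|$$
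for every $\kappa$. Theorem 2 and Proposition 3 cover the convex case.

## 6 RK4

The classical method is
$$y_2=x-\tfrac\eta2g_1,\quad y_3=x-\tfrac\eta2g_2,\quad y_4=x-\eta g_3,\quad x_+=x-\tfrac\eta6(g_1+2g_2+2g_3+g_4).$$
Its polynomial $R(t)=1-t+t^2/2-t^3/6+t^4/24$ is strictly convex and is at least $e^{-t}$ for $t\ge0$. Its linear stability limit is the real root
$$z_*=2.785293\ldots\qquad\text{of}\qquad t^3-4t^2+12t-24=0 .$$

### 6.1 Strongly Convex

**Theorem 3.** *There are absolute constants $\kappa_0,C$ such that, for $\alpha>0$, $\kappa\ge\kappa_0$, $0<\eta\beta<z_*$ and every $k$, RK4 satisfies*
$$r^{2k}\le\sup_{f\in\mathcal F_{\alpha,\beta},\ x_0\ne x^*}\frac{f(x_k)-f^*}{f(x_0)-f^*}\le C\,r^{2k}.$$
*The best step size gives $r=1-z_*/\kappa+O(\kappa^{-2})$.*

**Lemma 1.** *RK4 has a certificate with $Q\ge0.72\|e_2\|^2$.*

*Proof.* (Lemma 1) Write $z=z_*$ and
$$\mu=\frac{z(z-2)}6=0.364545\ldots,\qquad\nu=\frac1{3(1+3\mu)}=0.159212\ldots,\qquad w=e_4-e_2 .$$
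Using $g_i=q_i=q+(y_i-x)-e_i$ and $R(z)=1$, we find
$$\begin{aligned}
y_2-x&=-\tfrac z2q, & y_3-x&=\tfrac32\mu q+\tfrac z2e_2,\\
y_4-x&=-z\big(1+\tfrac32\mu\big)q-\tfrac{z^2}2e_2+ze_3, & \delta&=\tfrac z2(1+\mu)e_2-\mu e_3+\tfrac z6w .
\end{aligned}$$

Take $j(2)=j(3)=1$ and $j(4)=2$. Then
$$\begin{aligned}
M_2&=-\tfrac z2\langle q,e_2\rangle-\|e_2\|^2,\\
M_3&=\tfrac32\mu\langle q,e_3\rangle+\tfrac z2\langle e_2,e_3\rangle-\|e_3\|^2,\\
M_4&=-\tfrac z2(1+3\mu)\langle q,w\rangle-\tfrac{z^2}2\langle e_2,w\rangle+z\langle e_3,w\rangle-\|w\|^2 .
\end{aligned}$$
The first coefficient in each line is $P_i(z)-P_{j(i)}(z)$, and none is zero.

Add $\mu M_2+\frac23M_3+\nu M_4$ to (5). Every term containing $q$ cancels. We obtain (4) with $Q=\frac12\|e_+-e_2\|^2+Q'$, where
$$\begin{aligned}
Q'={}&(1+\mu)\|e_2\|^2+\tfrac23\|e_3\|^2+\nu\|w\|^2-\tfrac z3\langle e_2,e_3\rangle\\
&+\tfrac{\nu z^2}2\langle e_2,w\rangle-\nu z\langle e_3,w\rangle-\tfrac12\|\delta-e_2\|^2 .
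\end{aligned}$$

In the variables $(e_2,e_3,w)$, the matrix of $Q'-0.72\|e_2\|^2$ differs by less than $10^{-4}$ in each entry from
$$S=\begin{pmatrix}0.2392&-0.3001&0.0998\\-0.3001&0.6002&-0.1371\\0.0998&-0.1371&0.0515\end{pmatrix}.$$
The leading principal minors of $S-10^{-3}I$ exceed $0.23$, $0.05$ and $0.0004$, so $S\succ10^{-3}I$. The rounding error has operator norm at most $3\cdot10^{-4}$. Hence $Q'-0.72\|e_2\|^2$ is positive definite, and the lemma follows. □

*Proof.* (Theorem 3) Quadratics give the lower bound. Lemma 1 and Proposition 2 give the upper bound. The best step solves $R(\eta\alpha)=R(\eta\beta)$. Since $R'(z_*)>0$, it has $\eta\beta=z_*-O(1/\kappa)$, which gives the expansion of $r$. □

Gradient descent with its best constant step has $r=1-2/\kappa+O(\kappa^{-2})$. For large $\kappa$, RK4 is therefore faster per step by a factor tending to $z_*/2\approx1.39$, and slower per gradient by a factor tending to $8/z_*\approx2.87$.

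### 6.2 Convex

**Theorem 4.** *Let $f\in\mathcal F_{0,\beta}$ and $0<\eta\beta\le z_*$. Then RK4 satisfies*
$$f(x_+)\le f(x)-\frac\eta2\Big(1-\frac{\eta\beta}{z_*}\Big)^2\|\nabla f(x)\|^2 .$$
*Consequently $z_{\rm cvx}=z_*$, and $f(x_k)-f^*=O(1/k)$ whenever $\eta\beta<z_*$.*

*Proof.* Put $\theta=\eta\beta/z_*\le1$. The function $\tilde f=\eta f/z_*$ is θ-smooth, and the iteration is RK4 on $\tilde f$ with step $z_*$.

Apply Proposition 1 to $\tilde f$ with $(\alpha,\beta)=(0,1)$, so that $\tilde f=F+\frac12\|q\|^2$. By (4) and Lemma 1,
$$\tilde f(x_+)-\tilde f(x)\le-0.72\|e_2\|^2 .$$
Since $e_2=(y_2-x)-(q_2-q)$,
$$\|e_2\|\ge(1-\theta)\|y_2-x\|=(1-\theta)\tfrac\eta2\|\nabla f(x)\| .$$
The inequality follows because $0.18z_*>\frac12$. Proposition 3 gives convergence for $\eta\beta<z_*$, and $z_{\rm cvx}\le z_{\rm lin}=z_*$. □

The theorem is not a consequence of the order or the stability polynomial alone. Kutta's 3/8 rule shares both with RK4. It has weights $\frac18(1,3,3,1)$ and stages
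$$y_2=x-\tfrac\eta3g_1,\qquad y_3=x-\eta\big(g_2-\tfrac13g_1\big),\qquad y_4=x-\eta(g_1-g_2+g_3).$$
For $f'(x)=\min\{x,1\}$, $x=1$ and $\eta\ge2$, its stage gradients are $1$, $1-\eta/3$, $1$ and $1-\eta-\eta^2/3$. Their weighted sum vanishes at $\eta=\sqrt{33}-3<z_*$, so the method stalls away from the minimizer.

Convexity is also needed. For $f'(x)=|x+1|-1$ and $\eta=2.75$, classical RK4 maps $1$ to $-1.039\ldots$, where $f$ is larger.

## 7 RK Chebyshev

Let $T_j$ be the Chebyshev polynomials. Choose $\sigma>0$, and put $\omega_0=\cosh\sigma$ and $\omega_1=T_s(\omega_0)/T_s'(\omega_0)$. The *damping* is the number $\epsilon$ with $\omega_0=1+\epsilon/s^2$. We now number the stages from zero. The first-order Chebyshev method [15, 6] sets $y_0=x$, $y_1=y_0-\eta(\omega_1/\omega_0)g_0$,
$$T_{j+1}(\omega_0)\,y_{j+1}=2T_j(\omega_0)\,(\omega_0y_j-\eta\omega_1g_j)-T_{j-1}(\omega_0)\,y_{j-1},$$
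and $x_+=y_s$.

Define
$$t_j=\tanh\sigma\,\tanh j\sigma,\qquad\tau=\frac{\tanh\sigma}{\tanh s\sigma},\qquad\gamma=\frac{2\eta\tau}s .$$
Then $0\le t_j\le\tau$ and $1/s\le\tau\le1$. Since $T_j(\omega_0)=\cosh j\sigma$, the method becomes
$$(1+t_j)y_{j+1}-2y_j+(1-t_j)y_{j-1}=-\gamma g_j,\qquad0\le j<s,\tag{7}$$
with the convention $y_{-1}=y_1$.

Its polynomial is $R(t)=T_s(\omega_0-\omega_1t)/T_s(\omega_0)$, so $z_{\rm lin}=2\omega_0/\omega_1=2s/\tau$. For fixed damping this is of order $s^2$.

### 7.1 Strongly Convex

In this subsection all constants are absolute.

**Theorem 5.** *There is a constant $K$ with the following property. For every $s$, every positive damping, and all $\eta,\beta$ with $Ks\le\eta\beta\le z_{\rm lin}$, there are a $C^\infty$ function $f\in\mathcal F_{\beta/5000,\beta}$, in dimension at most $s$, and a point $x$ such that*
$$\nabla f(x)\ne0\qquad\text{and}\qquad x_+=x .$$

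**Corollary 1.** *Let $\alpha>0$ and $\kappa\ge5000$. For every fixed choice of stages, positive damping and step size, there are $f\in\mathcal F_{\alpha,\beta}$ and $x_0\ne x^*$ such that, for all $k$,*
$$\|x_k-x^*\|\ge\exp(-Csk/\kappa)\,\|x_0-x^*\| .$$

Here $sk$ is the number of gradient evaluations. The method therefore needs $\Omega(\kappa)$ gradients per digit of accuracy, against $O(\sqrt\kappa)$ on quadratics. The tuning in [6] has $\eta\beta\le z_{\rm lin}$ and, for fixed damping, $\eta\beta\asymp s^2\asymp\kappa$. By Theorem 5, it can fail to converge altogether when $\kappa$ is large.

Equation (7) describes an oscillator with weak friction. We construct a closed path that nearly solves the frictionless equation for a quadratic. Its points are well separated, so a small bump at each point can cancel the friction without destroying convexity.

Let $100\le n\le s/50$ be an integer and put $\theta=n/s$. For $n\le m<4n$ put $\phi_m=2\pi m/s$, and define vectors in $\mathbb R^{3n}$ by
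$$\xi_j=n^{-1/2}(\cos j\phi_m)_m,\qquad\zeta_j=n^{-1/2}(\sin j\phi_m)_m .$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,\frac18]$ and $1$ on $[\frac14,\infty)$, and write $\chi_j=\chi(j/s)$. Set
$$y_j=(\xi_j,\chi_j\zeta_j)\in\mathbb R^{6n},\qquad\ell_j=\theta\min\{1,\theta(j+1)\}.\tag{8}$$
Then $y_{-1}=y_1$ and $y_s=y_0$. The second component keeps the path from retracing itself.

**Lemma 2.** *There is a constant $c_1>0$ such that $\|y_i-y_j\|\ge c_1\ell_j$ for all distinct $i,j\in\{0,\dots,s-1\}$.*

*Proof.* (Lemma 2) For an integer $a$, write $[a]=\min\{1,\theta\operatorname{dist}(a,s\mathbb Z)\}$. Thus $[a]\ge\theta$ unless $s$ divides $a$. Given integers $a,b$, put $A_m=|\sin(\pi ma/s)|$ and $B_m=|\sin(\pi mb/s)|$. We first show that
$$\frac1n\sum_{m=n}^{2n-1}A_m^2\ge c[a]^2,\qquad\frac1n\sum_{m=n}^{4n-1}A_m^2B_m^2\ge c[a]^2[b]^2 .\tag{9}$$

For the first bound we may assume $0<a\le s/2$. Let $h=\min\{\lfloor n/2\rfloor,\lfloor s/(2a)\rfloor\}$. Then $\pi ha/s\le\pi/2$, so
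$$A_h\ge2ha/s\ge[a]/2 .$$
Also $A_m+A_{m+h}\ge A_h$. Square this and sum over the at least $n/2$ values $n\le m<2n-h$.

For the second bound, we claim that
$$A_mB_{m'}\le4\max\{A_mB_m,\ A_{m'}B_{m'},\ A_{m+m'}B_{m+m'}\}.$$
This is immediate if $B_m\ge B_{m'}/2$ or $A_{m'}\ge A_m/2$. Otherwise $A_{m+m'}\ge A_m-A_{m'}\ge A_m/2$, and likewise $B_{m+m'}\ge B_{m'}/2$. Square the claim, average over $n\le m,m'<2n$, and apply the first bound.

By (9) and the sum-to-product formulas,
$$\|\xi_i-\xi_j\|\ge c[i-j][i+j],\qquad\|\zeta_j\|\ge c[2j],\qquad\|(\xi_i,\zeta_i)-(\xi_j,\zeta_j)\|\ge c[i-j].$$

If $i+j=s$, then $\zeta_i=-\zeta_j$, $\chi_i+\chi_j\ge1$, and $s$ does not divide $2j$. So the distance is at least $c\theta$. If $i+j\ne s$ and one of $[i-j]$, $[i+j]$ equals $1$, then $\|\xi_i-\xi_j\|\ge c\theta$.

In the remaining case, both $i-j$ and $i+j$ lie within $s/100$ of $s\mathbb Z$. Each of $i,j$ then lies within $s/100$ of $0$, $s/2$ or $s$.

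- If neither is near $0$, then $\chi_i=\chi_j=1$, and the distance is at least $c[i-j]\ge c\theta$.
- If exactly one is near $0$, the other index $l$ is near $s$. The distance is at least $\|\zeta_l\|\ge c\theta$.
- If both are near $0$, then $[i+j]=\theta(i+j)\ge\theta(j+1)/2$. The distance is at least $c\theta^2(j+1)$. □

*Proof.* (Theorem 5) The hypotheses give $2K/s\le2K\tau\le\gamma\beta\le4$. Hence $s\ge K/2$ and $s\sqrt{\gamma\beta}\ge K$. Take $K\ge10^4$ and $n=\lfloor s\sqrt{\gamma\beta}/100\rfloor$. Then
$$100\le n\le s/50,\qquad\frac{\sqrt{\gamma\beta}}{200}\le\theta\le\frac{\sqrt{\gamma\beta}}{100}.$$

Let $H$ be the diagonal matrix with entry $(2-2\cos\phi_m)/\gamma$ in both coordinates of index $m$. Since $2\pi\theta\le\phi_m\le8\pi\theta$,
$$\frac\beta{2500}I\preceq H\preceq\frac\beta{10}I .$$

Define $g_j$ by inserting the path (8) into (7), and put $\Delta_j=g_j-Hy_j$. The three-term recurrence for sine and cosine gives
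$$-\gamma\Delta_j=t_j(y_{j+1}-y_{j-1})+\Big(0,\ (\chi_{j+1}-\chi_j)\zeta_{j+1}-(\chi_j-\chi_{j-1})\zeta_{j-1}\Big).\tag{10}$$

We have $\|\xi_{j+1}-\xi_{j-1}\|\le C\ell_j$. All terms containing $\chi$ vanish unless $j+1>s/8$, in which case $\ell_j=\theta$. The first and second differences of $\chi_j$ are $O(1/s)$ and $O(1/s^2)$. Moreover $\|\zeta_j\|\le\sqrt3$, $\|\zeta_{j+1}-\zeta_{j-1}\|\le C\theta$ and $1/s\le\theta$.

The two terms of (10) therefore have norms at most $C\tau\ell_j$ and $C\ell_j/s$. Since $1/s\le\tau$ and $\tau/\gamma\le\beta/(2K)$,
$$\|\Delta_j\|\le C\beta\ell_j/K .$$

Fix a smooth function $\psi$ with compact support in $(-1,1)$ and $\psi(0)=1$. Define
$$f(y)=\frac12\langle y,Hy\rangle+\sum_{j=0}^{s-1}\langle\Delta_j,y-y_j\rangle\;\psi\!\left(\frac{4\|y-y_j\|^2}{c_1^2\ell_j^2}\right).$$
By Lemma 2 the terms of the sum have disjoint supports. The Hessian of each has operator norm at most $C\|\Delta_j\|/\ell_j\le C\beta/K$, independently of the dimension. For large $K$ this is at most $\beta/5000$, so $f\in\mathcal F_{\beta/5000,\beta}$.

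We have $\nabla f(y_j)=g_j$ for $0\le j<s$. The step started at $y_0$ thus follows (8) and ends at $y_s=y_0$. Finally $\Delta_0=0$, so $\nabla f(y_0)=Hy_0\ne0$. □

*Proof.* (Corollary 1) If $\eta\beta\ge z_{\rm lin}$, use $\beta x^2/2$. If $Ks\le\eta\beta<z_{\rm lin}$, use Theorem 5.

Suppose then that $\eta\beta<Ks$. The zeros $z_1,\dots,z_s$ of $R$ are positive, and $\sum1/z_i=-R'(0)=1$. The function
$$U(v)=\int_1^2\log|1-tv|\,dt$$
is continuous on $[0,\infty)$, is $O(v)$ near $0$, and is nonnegative for $v\ge2$. Hence $U(v)\ge-Cv$.

The mean of $\log|R(\eta\lambda)|$ over $\lambda\in[\alpha,2\alpha]$ is therefore
$$\sum_iU(\eta\alpha/z_i)\ge-C\eta\alpha\ge-CKs/\kappa .$$
So some quadratic $\lambda x^2/2$ in the class satisfies the bound. □

### 7.2 Convex

The order $s$ in Theorem 5 is sharp. In this subsection constants may depend on the damping.

**Theorem 6.** *For each fixed damping $\epsilon>0$ there is $\nu>0$ such that $\nu s\le z_{\rm cvx}\le Ks$ for all $s\ge8$.*

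*Proof.* The upper bound follows from Theorem 5 and $z_{\rm cvx}\le z_{\rm lin}$.

For the lower bound, let $f\in\mathcal F_{0,\beta}$ and $\eta\beta\le\nu s$, where $\nu\le1$ will be chosen small. Since $\sigma\asymp1/s$,
$$\gamma\beta\le C\nu/s,\qquad t_j\le C/s,\qquad t_j\ge c/s\ \text{ for }j\ge s/4 .$$

Consider a step with $\nabla f(x)\neq0$, and put $v_j=y_{j+1}-y_j$. Let $V=\max_{0\le j<s}\|v_j\|>0$ be attained at $j=m$. Define
$$W_{-1}=0,\qquad W_j=\gamma\big(f(y_{j+1})-f(y_0)\big)+\tfrac12\|v_j\|^2 .$$
By (7), $\gamma g_0=-2v_0$, and $\gamma g_j=(1-t_j)v_{j-1}-(1+t_j)v_j$ for $j\ge1$. Smoothness then gives
$$W_j\le W_{j-1}-t_j\|v_j\|^2+\tfrac{\gamma\beta}2V^2,\q\quad 0\le j<s.\tag{11}$$

We claim that $W_{s-1}\le-\nu V^2$. Suppose not. Summing (11) over initial, final and full ranges gives
$$|W_j|\le C\nu V^2\ \text{ for all }j,\qquad\sum_{s/4\le j<s}\|v_j\|^2\le C\nu sV^2 .\tag{12}$$
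So there are $i\in[s/4,s/2]$ and $l\in[3s/4,s)$ with $\|v_i\|,\|v_l\|\le C\sqrt\nu\,V$.

Put $\bar y=y_{m+1}$. Then $\|y_j-\bar y\|\le sV$, and convexity gives, for $j\ge1$,
$$\gamma\langle g_j,y_j-\bar y\rangle\ge\gamma\big(f(y_j)-f(\bar y)\big)=W_{j-1}-W_m+\tfrac12V^2-\tfrac12\|v_{j-1}\|^2 .$$
By (12), the sum of the left side over $i<j\le l$ is at least $(\frac18-C\nu)sV^2$.

Summation by parts shows that the same sum equals
$$\langle v_i,y_i-\bar y\rangle-\langle v_l,y_l-\bar y\rangle+\sum_{i<j\le l}\Big(\|v_{j-1}\|^2-t_j\langle v_j+v_{j-1},y_j-\bar y\rangle\Big).$$
By (12) and the Cauchy-Schwarz inequality, this is at most $C\sqrt\nu\,sV^2$. For small $\nu$ the two bounds contradict each other, which proves the claim.

Since $V\ge\|v_0\|=\gamma\|\nabla f(x)\|/2$, the claim gives
$$f(x_+)\le f(x)-\frac{\nu\gamma}4\|\nabla f(x)\|^2 .$$
Summing over the iterations shows that $\nabla f(x_k)\to0$. □

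## 8 Conclusion

For the three methods considered in [1], quadratics give the exact step size limit on smooth convex functions. They also give the exact linear rate once the condition number is large enough. For the first-order Chebyshev method with fixed damping, they overstate the usable step by a factor of order $s$.

We have not determined the smallest admissible $\kappa_0$ in Theorems 1 and 3. The Chebyshev example uses a dimension that grows with $s$ and a rapidly varying Hessian. It does not settle the behaviour in fixed dimension, under a bound on third derivatives, or for second-order stabilized methods.
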